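\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Exact and Uniform Seat Allocation Formulae\\ for the Jefferson--D'Hondt Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, under proportional swing, the aggregate Jefferson--D'Hondt seat allocation in districts of any common magnitude $m$ is an explicit signed sum of plurality allocations. The identity holds for any number of parties and any distribution of positive votes across districts, and it extends the cube law to every $m$ in closed form. In the same model, a power law can be exact at all swings only for $m=1$, and the ``pot and ladle'' formula only for $m=1$ and at most three parties. We then give a formula with a smooth natural threshold and an error bound that is uniform over party systems. For Dirichlet distributed district vote shares with concentration $a\ge2$, its total error in expected seats is $O(\omega(\sqrt a/m+1/\sqrt a))$. Here $\omega$, an analogue of the number of relevant parties, sets the scale of the seat bias, and the implied constant is absolute.
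\end{abstract}

\noindent\textbf{Keywords:} apportionment, Jefferson--D'Hondt method, cube law, seat bias, natural threshold

\section{Introduction}

The \textbf{Jefferson--D'Hondt method of apportionment} divides each party's vote by $1,2,3,\dots$ and awards the $m$ seats of a district to the $m$ largest quotients. It is usually applied in many districts at once, whereas opinion polls and debates on electoral reform deal in national vote shares. One therefore needs to know how national votes translate into national seats.

Two answers are in use. For single-member districts there is the \textbf{power law}, which gives a party with vote share $p_i$ the seat share
\begin{equation}\label{eq:power}
\frac{p_i^\gamma}{\sum_{j=1}^n p_j^\gamma},
\end{equation}
the case $\gamma=3$ being the cube law. For multi-member districts there is the \textbf{pot and ladle formula} of \citet{Flis20}, analyzed by \citet{BSS}. It puts the mean number of seats per district at
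\begin{equation}\label{eq:pot}
\sigma_i^m(\mathbf p):=\Big(tp_i-\frac12\Big)_+,\qquad\text{where $t$ is such that }\sum_{j=1}^n\sigma_j^m(\mathbf p)=m .
\end{equation}
The parties with $tp_i>1/2$ are called \emph{relevant}. If there are $\hat n$ of them and $\hat p_i$ are their renormalized vote shares, they receive $(m+\hat n/2)\hat p_i-1/2$ seats, which is the original form of the formula.

Formula (\ref{eq:pot}) has been derived from assumptions about rounding residuals and multipliers, together with the assumption that non-relevant parties win nothing. This leaves three questions. What is the true law at a finite magnitude? Can (\ref{eq:pot}) ever be that law? What should replace it when many parties are close to the threshold of relevance?

Sec.~\ref{sec:method} sets up the model, and Sec.~\ref{sec:prior} reviews earlier work. In Sec.~\ref{sec:exact} we answer the first question under proportional swing, expressing the law at any magnitude through the plurality law (Theorem~\ref{thm:exact}). In Sec.~\ref{sec:inverse} we determine, in the same model, when (\ref{eq:power}) or (\ref{eq:pot}) can hold at all swings (Theorem~\ref{thm:when}). In Sec.~\ref{sec:thresholds} we answer the third question for smooth, weakly dependent district vote shares, in particular Dirichlet distributed ones, with no restriction on the number or sizes of parties in the Dirichlet case (Theorems~\ref{thm:dirichlet} and~\ref{thm:general}).

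\begin{notation} Let:
\begin{itemize}
\item $n\ge2$ be the \emph{number of parties}, $c$ the \emph{number of districts}, and $m\ge1$ the \emph{district magnitude};
\item $\N:=\{0,1,\dots\}$, $x_+:=\max\{x,0\}$, and $\{x\}:=x-\floor x$;
\item $|\mathbf x|:=\sum_jx_j$, and $\mathbf{xy}$ be the coordinatewise product of two vectors;
\item $\mathbf 1_A$ be the indicator vector of a set $A$ of parties;
\item $\|Z\|_q:=(\E|Z|^q)^{1/q}$ for a random variable $Z$.
\end{itemize}
\end{notation}

\section{The Jefferson--D'Hondt Method}\label{sec:method}

\subsection{Divisor Methods}

\begin{definition}[Divisor method]
Fix \emph{rounding thresholds} $0<d_1<d_2<\cdots$ tending to infinity. For a vote vector $\mathbf x\in(0,\infty)^n$, list the \emph{quotients} $x_i/d_l$ in decreasing order, breaking ties in favor of the party with the lower index. The \emph{number of seats} $s_i^m(\mathbf x)$ is the number of quotients of the $i$-th party among the first $m$.
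\end{definition}

The Jefferson--D'Hondt method has $d_l=l$, and the Sainte-Lagu\"e method has $d_l=l-1/2$. Under every divisor method, $\mathbf s^1$ is the plurality rule.

\begin{remark}\label{rem:mult}
Under the Jefferson--D'Hondt method, let $|\mathbf x|=1$ and let $u$ be the reciprocal of the $m$-th quotient. Then $ux_i-1\le s_i^m(\mathbf x)\le ux_i$ for every $i$, so $m\le u\le m+n$. In the absence of ties, $s_i^m(\mathbf x)=\floor{ux_i}$ for every $u$ such that $\sum_j\floor{ux_j}=m$. Such numbers $u$ are called \emph{multipliers}.
\end{remark}

\subsection{Seats--Votes Laws}

\begin{definition}[Geography]
A \emph{geography} is a random vector $\mathbf X\in(0,\infty)^n$ with $\E X_j=1$ for every $j$. Under a \emph{proportional swing} $\mathbf v\in(0,\infty)^n$, the vote vector in a random district is $\mathbf{vX}$, and the national vote shares are $\mathbf p=\mathbf v/|\mathbf v|$.
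\end{definition}

\begin{definition}[Seats--votes law]
The \emph{seats--votes law} at magnitude $m$ is $\mathbf S^m(\mathbf v):=\E\,\mathbf s^m(\mathbf{vX})$. The \emph{plurality law} is $\boldsymbol\pi:=\mathbf S^1$.
\end{definition}

Any table of positive vote counts in $c$ districts defines a geography: pick a district uniformly and divide each party's vote by its mean over districts. The national seat vector is then exactly $c\,\mathbf S^m(\mathbf v)$.

\begin{example}\label{ex:logit}
Let $\gamma>0$, let $E_1,\dots,E_n$ be independent standard exponential variables, and let $X_j:=nE_j^{-1/\gamma}/\sum_lE_l^{-1/\gamma}$. The plurality winner minimizes $E_j/v_j^\gamma$, so the plurality law is (\ref{eq:power}). This is the logit model of \citet{McFadden74}.
\end{example}

\begin{remark}\label{rem:pbar}
A proportional swing changes the relative turnouts of districts. If turnouts are instead held equal, the seats are the same, but the national vote shares become the \emph{mean district shares} $\bar{\mathbf p}(\mathbf v):=\E(\mathbf{vX}/|\mathbf{vX}|)$. In general $\bar{\mathbf p}\ne\mathbf p$, and we state which of the two is meant.
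\end{remark}

\section{Prior Research on Seats--Votes Laws}\label{sec:prior}

\citet{KS50} found the distribution of district votes under which the two-party cube law is exact for additive swings; see also \citet{GT79}. \citet{Theil69} proposed the multi-party law (\ref{eq:power}), and \citet{Taagepera86} and \citet{King90} applied laws of this type to proportional representation by adjusting the exponent. Those extensions are postulated rather than derived from the apportionment rule. Recent work still treats (\ref{eq:power}) and (\ref{eq:pot}) as separate models \citep{BS26}.

In apportionment theory, seat distributions and biases at finite magnitude are known for uniformly distributed vote shares \citep{Schuster03,SD04}. For general vote shares, \citet{Janson14} and \citet{Pukelsheim17} obtain the limiting bias $(np_i-1)/2$ as the magnitude grows with the party system held fixed. Every party is eventually relevant in that limit, so it gives no information on the threshold.

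\citet{BSS} derive (\ref{eq:pot}) by assuming, among other things, that rounding residuals average to $1/2$ and that multipliers are uncorrelated with vote shares. They leave the justification of the second assumption open. For the first, they state the bound $|\E\{PU\}-1/2|\le V/(12u)$, where $U\ge u$ and $V$ is the total variation of the density of $P$. This bound needs a restriction on the dependence of $U$ on $P$: for $P\sim\mathrm{Beta}(3,3)$, $U=1/P$, and $u=1$, its two sides are $1/2$ and $5/16$. That dependence is the main difficulty in Sec.~\ref{sec:thresholds}.

Several of our tools come from elsewhere. The coefficients in Theorem~\ref{thm:exact} are of the kind found in inclusion--exclusion formulae for order statistics and in the combination formula of \citet{Smolyak63}. Mixed derivatives are used to rule out random utility representations by \citet{HS02}. The function $\psi$ in Lemma~\ref{lem:gap} is the dual objective in the optimization approach to divisor methods \citep{GP08}; see \citet{Elezovic26} for the related description of the Jefferson--D'Hondt allocation as a multinomial mode. Replacing a random cutoff with a constant is familiar from order sampling \citep{Rosen97}. Lemma~\ref{lem:BL} and its proof follow \citet{CLL04} and \citet{BCLM11}.

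\section{The Exact Seat Allocation Theorem}\label{sec:exact}

For $\mathbf k\in\N^n$, let $\mathbf v^{(\mathbf k)}:=(v_1/d_{k_1+1},\dots,v_n/d_{k_n+1})$. This is the swing $\mathbf v$ with the $j$-th party handicapped as if it already held $k_j$ seats.

\begin{theorem}\label{thm:exact}
For every divisor method, geography, swing $\mathbf v$, magnitude $m$, and party $i$,
\begin{equation}\label{eq:exact}
S_i^m(\mathbf v)=\sum_{r=0}^{n-2}(-1)^r\binom{n-2}{r}\sum_{\substack{\mathbf k\in\N^n\\|\mathbf k|=m-1-r}}\pi_i\big(\mathbf v^{(\mathbf k)}\big).
\end{equation}
Moreover, for every $\mathbf k\in\N^n$ with $|\mathbf k|=m$,
\begin{equation}\label{eq:dist}
\Pr\big(\mathbf s^m(\mathbf{vX})=\mathbf k\big)=\sum_{i=1}^n\ \sum_{A\subseteq\{j\ne i\,:\,k_j>0\}}(-1)^{|A|}\,\pi_i\big(\mathbf v^{(\mathbf k-\mathbf 1_A)}\big).
\end{equation}
\end{theorem}

\begin{corollary}[The cube law at magnitude $m$]\label{cor:cube}
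If the plurality law is (\ref{eq:power}), then under the Jefferson--D'Hondt method
\begin{equation}\label{eq:cube}
S_i^m=\sum_{r=0}^{n-2}(-1)^r\binom{n-2}{r}\sum_{|\mathbf k|=m-1-r}\frac{\big(p_i/(k_i+1)\big)^\gamma}{\sum_j\big(p_j/(k_j+1)\big)^\gamma}.
\end{equation}
\end{corollary}

\begin{corollary}[Geometric magnitudes]\label{cor:geom}
Let the magnitude $M$ be independent of $\mathbf X$, with $\Pr(M=m)=(1-z)z^{m-1}$ for some $z\in(0,1)$. Then the national seat shares $\E\,\mathbf S^M(\mathbf v)/\E M$ equal those of a plurality election with district votes $v_jX_j/d_{M_j}$, where $M_1,\dots,M_n$ are copies of $M$ independent of each other and of $\mathbf X$.
\end{corollary}

The proofs rest on the following lemma. Fix a vote vector $\mathbf x$ and a party $i$. For $l\in\N$, let $b_j(l)$ be the number of quotients of the $j$-th party that precede $x_i/d_{l+1}$ in the list. Thus $\mathbf b(l)$ is the seat vector just before the $i$-th party gains its $(l+1)$-th seat, and $b_i(l)=l$.

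\begin{lemma}\label{lem:key}
For $\mathbf k\in\N^n$, we have $s_i^1(\mathbf x^{(\mathbf k)})=1$ if and only if $k_j\ge b_j(k_i)$ for every $j\ne i$.
\end{lemma}

\begin{proof}
The $i$-th party wins if and only if $x_i/d_{k_i+1}$ precedes $x_j/d_{k_j+1}$ for every $j\ne i$. This happens if and only if at most $k_j$ quotients of each such party precede $x_i/d_{k_i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} and its corollaries]
Let $0<z<1$. Fixing $k_i=l$ and summing $n-1$ geometric series, we obtain from Lemma~\ref{lem:key}
\[
\sum_{\mathbf k\in\N^n}z^{|\mathbf k|}s_i^1(\mathbf x^{(\mathbf k)})=(1-z)^{-(n-1)}\sum_{l\ge0}z^{|\mathbf b(l)|}.
\]
On the other hand, $s_i^m(\mathbf x)$ is the number of $l$ with $|\mathbf b(l)|\le m-1$, so
\[
\sum_{m\ge1}z^{m-1}s_i^m(\mathbf x)=(1-z)^{-1}\sum_{l\ge0}z^{|\mathbf b(l)|}.
\]
Setting $\mathbf x=\mathbf{vX}$ and taking expectations gives
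\begin{equation}\label{eq:gf}
\sum_{m\ge1}z^{m-1}S_i^m(\mathbf v)=(1-z)^{n-2}\sum_{\mathbf k\in\N^n}z^{|\mathbf k|}\pi_i\big(\mathbf v^{(\mathbf k)}\big).
\end{equation}
Comparing coefficients yields (\ref{eq:exact}), and hence Corollary~\ref{cor:cube}. Multiplying (\ref{eq:gf}) by $(1-z)^2$ yields Corollary~\ref{cor:geom}.

Finally, by Lemma~\ref{lem:key} and inclusion--exclusion, the inner sum in (\ref{eq:dist}) is the probability that $\mathbf b(k_i)=\mathbf k$. This is the event that the first $m$ seats are allocated as $\mathbf k$ and the next one goes to the $i$-th party. Summing over $i$ proves (\ref{eq:dist}).
\end{proof}

\begin{example}
Take two parties and the geography of Example~\ref{ex:logit} with $\gamma=3$. At equal votes, $d\bar p_1/dp_1=2-16\pi/(27\sqrt3)$. Differentiating (\ref{eq:cube}) there, we obtain the slope of the seat share as a function of the mean district share:
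\begin{center}
\begin{tabular}{l|ccccc}
$m$&1&2&3&4&5\\\hline
exact law (\ref{eq:cube})&3.243&1.281&1.379&1.242&1.202\\
formula (\ref{eq:pot})&2.000&1.500&1.333&1.250&1.200
\end{tabular}
\end{center}
The two slopes differ by less than one percent at $m=4$ and $m=5$. The exact law also shows that the slope is not monotone in $m$.
\end{example}

\begin{remark}
If magnitudes vary, Theorem~\ref{thm:exact} applies separately to the districts of each magnitude. For $n\ge3$ the signs in (\ref{eq:exact}) alternate, so errors in an approximate plurality law may be amplified.
\end{remark}

\section{Discussion of Exactness}\label{sec:inverse}

We now turn to the inverse problem: given a seats--votes law, which geography, if any, produces it?

\begin{theorem}\label{thm:unique}
For a given divisor method and magnitude $m$, the function $S_1^m$ determines the distribution of $\mathbf X/|\mathbf X|$. Hence it determines the seats--votes law for every magnitude and every divisor method.
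\end{theorem}

\begin{proof}
Use the coordinates $y_j:=\log(v_1/v_j)$, $j=2,\dots,n$. Then $\pi_1$ is the distribution function of the law $\nu$ of $(\log(X_j/X_1))_{j\ge2}$. Passing from $\mathbf v$ to $\mathbf v^{(\mathbf k)}$ translates $\mathbf y$. Thus, by (\ref{eq:exact}),
\begin{equation}\label{eq:conv}
S_1^m\text{ is the distribution function of }K*\nu,
\end{equation}
where $K$ is a finitely supported signed measure that does not depend on the geography. Its total mass is the coefficient of $z^{m-1}$ in $(1-z)^{-2}$, namely $m$. The Fourier transform $\widehat K$ is therefore analytic and not identically zero, so it is non-zero on a dense set. Consequently, $\widehat K\widehat\nu$ determines the continuous function $\widehat\nu$.
\end{proof}

\begin{theorem}\label{thm:when}
Fix $n\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For any divisor method and $\gamma>0$, there is a geography such that $S_i^m/m$ equals (\ref{eq:power}) for all $i$ and $\mathbf v$ if and only if $m=1$.
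\item[(b)] For the Jefferson--D'Hondt method, there is a geography such that $\mathbf S^m(\mathbf v)=\boldsymbol\sigma^m(\mathbf p)$ for all $\mathbf v$ if and only if $m=1$ and $n\le3$.
\item[(c)] For that method and $n\ge4$, no geography satisfies $\mathbf S^m(\mathbf v)=\boldsymbol\sigma^m(\bar{\mathbf p}(\mathbf v))$ for all $\mathbf v$.
\end{enumerate}
\end{theorem}

In particular, taking $\gamma=1$, single-member districts can give seats exactly proportional to $\mathbf p$ at every swing, whereas districts of a common magnitude $m\ge2$ cannot.

\begin{proof}
\emph{Step 1: $m\ge2$ is impossible in (a) and (b).} Letting $v_3,\dots,v_n\to0$, we may assume that $n=2$. Then $K$ has unit atoms at the points $L_l:=\log(d_l/d_{m+1-l})$, $l=1,\dots,m$, which are distinct and symmetric about $0$. So $\widehat K(\xi)=\sum_l\cos(L_l\xi)$.

The trigonometric polynomial $\widehat K(\xi)(1-\cos(L_m\xi))$ is not identically zero, and its mean value is $K(\{0\})-1\le0$. It cannot be non-negative, since the mean of a non-negative trigonometric polynomial bounds the moduli of all its coefficients. Hence $\widehat K$ takes a negative value. Being analytic with $\widehat K(0)=m$, it has a zero at which it changes sign.

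In case (a), $K*\nu$ would be a multiple of a logistic distribution. Its Fourier transform is proportional to $\xi/\sinh(\pi\xi/\gamma)$ and has no real zeros, a contradiction.

In case (b), let $\ell(y):=e^y/(1+e^y)^2$ and $B:=\log(2m+1)$. By (\ref{eq:pot}), $K*\nu$ would have density $(m+1)\ell$ on $[-B,B]$ and vanish elsewhere. Integrating by parts, as $\xi\to\infty$,
\begin{equation}\label{eq:ft}
\frac{\widehat K(\xi)\widehat\nu(\xi)}{2(m+1)}=\frac{\ell(B)\sin B\xi}{\xi}+\frac{\ell'(B)\cos B\xi}{\xi^2}+O(\xi^{-3}).
\end{equation}
Let $\xi_0$ be any point at which $\widehat K$ changes sign. By Dirichlet's approximation theorem, there are $\tau_q\to\infty$ such that $\tau_qB$ and all $\tau_qL_l$ tend to $0$ modulo $2\pi$. Then $\widehat K(\cdot+\tau_q)\to\widehat K$ uniformly, so $\widehat K$ changes sign at some points $\xi_q=\xi_0+\tau_q+o(1)$. Multiplying (\ref{eq:ft}) by $\xi$ and evaluating at $\xi_q$, we find in the limit that $\sin B\xi_0=0$. Since $\xi_0$ was arbitrary, also $\sin B\xi_q=0$ for all large $q$. Multiplying (\ref{eq:ft}) by $\xi^2$ now gives $\ell'(B)=0$, which is false.

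\emph{Step 2: $n\ge4$ is impossible in (b) and (c).} Let $\mathbf q$ stand for either $\mathbf p$ or $\bar{\mathbf p}$. It is a smooth function of $\mathbf y$, and $\partial q_1/\partial y_j>0$ for every $j\ge2$. It also attains every point $\mathbf q^*$ of the open simplex. This is clear for $\mathbf p$. For $\bar{\mathbf p}$, put $\theta_j:=\log v_j$ and note that $\bar{\mathbf p}$ is the gradient of the convex function $F(\boldsymbol\theta):=\E\log\sum_je^{\theta_j}X_j/|\mathbf X|$. For non-constant $\boldsymbol\theta$ we have $F(r\boldsymbol\theta)/r\to\max_j\theta_j>\mathbf q^*\cdot\boldsymbol\theta$ as $r\to\infty$. So $F(\boldsymbol\theta)-\mathbf q^*\cdot\boldsymbol\theta$, which is invariant under adding constants to $\boldsymbol\theta$, attains its minimum.

Choose a swing at which $q_1=1/(2m+n)$ and the other shares are equal. Nearby, $\sigma_1^m(\mathbf q)=g_+$, where $g:=(m+n/2)q_1-1/2$. Freeze $y_5,\dots,y_n$ and differentiate in the sense of distributions:
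\[
\frac{\partial^3g_+}{\partial y_2\,\partial y_3\,\partial y_4}=\frac{\partial g}{\partial y_2}\frac{\partial g}{\partial y_3}\frac{\partial g}{\partial y_4}\,\delta'(g)+\text{a locally finite signed measure}.
\]
The coefficient of $\delta'(g)$ does not vanish, so this is not a measure, as one sees by taking $g$ as a local coordinate. But by (\ref{eq:conv}), the same derivative of $S_1^m$ is a finite signed measure.

\emph{Step 3: existence.} For (a), use Example~\ref{ex:logit}. For (b), it suffices to treat $m=1$ and $n=3$, since the third party can then be dropped. Write $\sigma_i=(t'v_i-1/2)_+$, where $t'=(1+|R|/2)/\sum_{j\in R}v_j$ and $R$ is the set of relevant parties. These functions are locally Lipschitz, and wherever $R$ is locally constant,
\begin{equation}\label{eq:sym}
-\frac{\partial\sigma_1}{\partial\theta_2}=-\frac{\partial\sigma_2}{\partial\theta_1}=
\begin{cases}t'v_1v_2/\sum_{j\in R}v_j&\text{if }1,2\in R,\\0&\text{otherwise.}\end{cases}
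\end{equation}
As $v_3$ grows, $t'$ does not increase, the first two parties can only leave $R$, and the third can only enter it. So (\ref{eq:sym}) is non-increasing in $v_3$, i.e., $\partial\sigma_1/\partial y_2$ is non-decreasing in $y_3$. Moreover, $\sigma_1$ tends to $0$ if either $y_j\to-\infty$, and to $1$ if both tend to $+\infty$. It is thus the distribution function of some $(Z_2,Z_3)$. Let $\mathbf X$ be proportional to $(1,e^{Z_2},e^{Z_3})$, with $|\mathbf X|=3$. Then $\pi_1=\sigma_1$.

Almost everywhere, $\boldsymbol\pi$ is the gradient of the Lipschitz function $\E\max_j(\theta_j+\log X_j)$. Together with (\ref{eq:sym}), this gives $\partial(\pi_2-\sigma_2)/\partial\theta_1=\partial(\pi_1-\sigma_1)/\partial\theta_2=0$ in the sense of distributions. Both $\pi_2$ and $\sigma_2$ vanish as $\theta_1\to\infty$, so they agree almost everywhere. They agree everywhere, because $\pi_2$ is monotone in each coordinate and $\sigma_2$ is continuous. Hence $\boldsymbol\pi=\boldsymbol\sigma$. This law is continuous and symmetric in the parties, so $\mathbf X$ is exchangeable and $\E X_j=1$, as required.
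\end{proof}

\section{Relevant Parties and Natural Thresholds}\label{sec:thresholds}

From now on we consider only the Jefferson--D'Hondt method. Step 2 above locates a defect of (\ref{eq:pot}) at the threshold of relevance. Large magnitudes do not remove it.

\begin{proposition}\label{prop:floor}
For every geography,
\[
\Delta:=\liminf_{m\to\infty}\ \sup_{\mathbf v}|S_1^m(\mathbf v)-\sigma_1^m(\mathbf p)|\ge1/1200.
\]
\end{proposition}

\begin{proof}
Fix $v_2,\dots,v_n$ with sum $1$, put $v_1=x/m$, and let $Y:=X_1/\sum_{j\ge2}v_jX_j$. Then $\sigma_1^m\to(x-1/2)_+$. By Remark~\ref{rem:mult}, $s_1^m\le(n+1)xY$, and $s_1^m\to\floor{xY}$ unless $xY$ is an integer. If $\E Y=\infty$, then $\Delta=\infty$ by Fatou's lemma. Otherwise $S_1^m\to G(x):=\E\floor{xY}$ for all but countably many $x$. By right-continuity, $|G(x)-(x-1/2)_+|\le\Delta$ for all $x>0$.

We use a combination in the manner of Chebyshev's prime number estimates. With $H(x):=\Pr(xY\ge1)$ we have $G(x)=\sum_{l\ge1}H(x/l)$, so
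\[
D(x):=G(x)-G(x/2)-G(x/3)-G(x/5)=\sum_{l\ge1}c_lH(x/l),
\]
where $c_l\ge0$ for $l\le5$ and $c_l\ge-2$ for all $l$. Since $H$ is non-decreasing,
\[
D(3)-D(5/2)\ge-2\sum_{l\ge6}H(3/l)\ge-12\,G(1/2)\ge-12\Delta.
\]
Comparing the eight values of $G$ with $(x-1/2)_+$ gives $D(3)-D(5/2)\le\frac9{10}-\frac{11}{12}+8\Delta$. Thus $20\Delta\ge1/60$.
\end{proof}

\begin{remark}
Under (\ref{eq:cube}), $S_i^m/v_i^\gamma$ has a finite limit as $v_i\to0$, which is positive because $S_i^m\ge\pi_i$. So, for fixed $m$ and fixed opponents, the vote share at which a party expects one seat in $c$ districts is of order $c^{-1/\gamma}$. The heuristic of \citet{Taagepera02} has order $c^{-1/2}$, while the threshold in (\ref{eq:pot}) does not depend on $c$.
\end{remark}

\subsection{A Formula Uniform over Party Systems}

Let the district vote share vector $\mathbf P$ have an absolutely continuous distribution on the simplex. Districts now have equal turnout, and $\mathbf p:=\E\mathbf P$ denotes the national vote shares. Put
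\[
G_i(u):=\E\floor{uP_i}=\sum_{l\ge1}\Pr(P_i\ge l/u),\qquad N(u):=\sum_j\floor{uP_j}.
\]
Choose a constant $\mu$ such that $\sum_iG_i(\mu)=m$. It exists by continuity, and $\mu\ge m$ because $N(u)\le u$. Our formula is
\begin{equation}\label{eq:soft}
\E\,s_i^m(\mathbf P)\approx G_i(\mu).
\end{equation}
It uses only the marginal distributions of vote shares and makes no distinction between relevant and non-relevant parties. The role of $\hat n$ passes to
\[
\omega:=\sum_j\min\{\mu p_j,1\}\in[1,n].
\]
Indeed, $\mu-m=\sum_j\E\{\mu P_j\}\le\omega$, so the predicted seat biases satisfy $\sum_i|G_i(\mu)-mp_i|\le2\omega$. To describe the bias, the formula must have an error that is small compared with $\omega$.

\begin{theorem}\label{thm:dirichlet}
There is an absolute constant $C$ with the following property. For all $n\ge2$, $m\ge1$, $a\ge2$, and $\mathbf p$ in the open simplex, if $\mathbf P\sim\mathrm{Dirichlet}(ap_1,\dots,ap_n)$, then
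\begin{equation}\label{eq:uniform}
\sum_{i=1}^n\big|\E\,s_i^m(\mathbf P)-G_i(\mu)\big|\le C\Big(\frac{\sqrt a}{m}\,\omega+\sqrt{\frac\omega a}\Big).
\end{equation}
\end{theorem}

Here $G_i$ is a finite sum of beta tail probabilities, so (\ref{eq:soft}) depends only on $\mathbf p$, $m$, and $a$. If $a\to\infty$ and $a=o(m^2)$, the error is $o(\omega)$ uniformly over all party systems, including those with more parties than seats. For $a$ of order $m$, it is $O(\omega/\sqrt m)$. We neither compute $C$ nor claim that the rate is optimal. We deduce Theorem~\ref{thm:dirichlet} from a more general result.

\begin{theorem}\label{thm:general}
Let $\lambda:=N(\mu)-m$ be the discrepancy, and let
\[
e_i:=\E\,s_i^m(\mathbf P)-G_i(\mu)+\Cov(P_i,\lambda).
\]
Consider the following assumptions:
\begin{enumerate}
\item[\textup{(\textbf{C1})}] for some $\kappa\ge1$ and all bounded measurable $f_j\ge0$, we have $\E\prod_jf_j(P_j)\le\prod_j\|f_j(P_j)\|_\kappa$;
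\item[\textup{(\textbf{C2})}] the vector $\boldsymbol\theta:=(\log P_j)_j$, taken modulo constant vectors, has a positive $C^1$ density $f$, and $\rho_i:=-\partial\log f/\partial\theta_i$ satisfy $\E(\sum_i\varepsilon_i\rho_i)^2\le J$ for all signs $\varepsilon_i=\pm1$;
\item[\textup{(\textbf{C3})}] there is a set of parties with total vote share at least $1/2$ such that, for all but at most one of its members $j$, the variable $\log P_j$ has a unimodal density bounded by $mp_j/2$.
\end{enumerate}
Under \textup{\textbf{C1}}, $\sum_i|e_i|\le C\sqrt\omega$. Under \textup{\textbf{C1}--\textbf{C3}}, $\sum_i|e_i|\le C\sqrt J\,\omega/m$. In both cases $C$ depends only on $\kappa$.
\end{theorem}

We need three lemmas. Below, $C$ denotes constants depending only on $\kappa$. The first lemma shows that the error made by freezing the multiplier is a gradient.

\begin{lemma}\label{lem:gap}
Write $P_j=e^{\theta_j}/\sum_le^{\theta_l}$, and let
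\begin{equation}\label{eq:gap}
\Gamma:=\int_m^\mu\big(N(u)-m\big)_+\frac{du}u+\int_\mu^\infty\big(m-N(u)\big)_+\frac{du}u .
\end{equation}
Then $\Gamma$ is a Lipschitz function of $\boldsymbol\theta$, and almost everywhere
\begin{equation}\label{eq:grad}
\frac{\partial\Gamma}{\partial\theta_i}=\floor{\mu P_i}-P_i\lambda-s_i^m(\mathbf P).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(u):=\sum_j\int_0^{uP_j}\floor x\,dx/x-m\log u$. Then $u\psi'(u)=N(u)-m$ almost everywhere. This is non-decreasing, non-positive at $m$, and positive at $m+n$. Hence
\[
\Gamma=\psi(\mu)-\min_{m\le u\le m+n}\psi(u).
\]
Since $\partial\log P_j/\partial\theta_i=\delta_{ij}-P_i$, we have $\partial\psi(u)/\partial\theta_i=\floor{uP_i}-P_iN(u)$ whenever no $uP_j$ is an integer. For bounded $u$ the functions $\psi(u)$ are thus uniformly Lipschitz in $\boldsymbol\theta$, so $\Gamma$ is Lipschitz. In the absence of ties, the minimum is attained at an interior point of the interval of multipliers, and that point remains a multiplier for nearby $\boldsymbol\theta$. The derivative of the minimum is therefore $s_i^m(\mathbf P)-mP_i$. Subtracting it from $\partial\psi(\mu)/\partial\theta_i$ gives (\ref{eq:grad}).
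\end{proof}

\begin{lemma}\label{lem:conc}
Under \textup{\textbf{C1}}, $\|N(u)-\E N(u)\|_{12}\le C\sqrt{\omega+|u-\mu|}$ for every $u>0$.
\end{lemma}

\begin{proof}
We have $N(u)=u-\sum_j\{uP_j\}$. The residuals lie in $[0,1]$, so
\[
\sum_j\Var\{uP_j\}\le\sum_j\E\{uP_j\}\le\sum_j\min\{up_j,1\}\le W:=\omega+|u-\mu|.
\]
By \textbf{C1} and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{r(N(u)-\E N(u))}\le e^{\kappa r^2W}$ for $|r|\le1/\kappa$. Since $W\ge1$, we may take $r=\pm1/(\kappa\sqrt W)$. The right side is then at most $e$, and the moment bound follows.
\end{proof}

\begin{lemma}\label{lem:norm}
Under \textup{\textbf{C1}} and \textup{\textbf{C3}}, $\|\Gamma\|_2\le C\omega/m$.
\end{lemma}

\begin{proof}
Let $j$ be a non-exceptional member of the set in \textbf{C3}, and let $h_j$ be the density of $\log P_j$. The function $x\mapsto h_j(\log x)$ is unimodal on $(0,\infty)$ and has integral $p_j$. Its superlevel sets are intervals, and an interval of length $L$ contains at least $uL-1$ points of the form $l/u$. Integrating over levels, for almost every $u\ge m$,
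\[
G_j'(u)=\frac1u\sum_{l\ge1}h_j\Big(\log\frac lu\Big)\ge p_j-\frac{\sup h_j}u\ge\frac{p_j}2 .
\]
The exceptional party satisfies $G_j(u')-G_j(u)\ge(u'-u)p_j-1$, and all the other $G_j$ are non-decreasing. Accordingly,
\[
\E N(u')-\E N(u)\ge(u'-u)/4-1\qquad\text{for }u'\ge u\ge m.
\]
Put $h:=|u-\mu|$ and $Z_u:=|N(u)-\E N(u)|+1$. As $\E N(\mu)=m$, both integrands in (\ref{eq:gap}) are at most $(Z_u-h/4)_+/m$. Now $(Z_u-h/4)_+\le\min\{Z_u,\,(4/h)^5Z_u^6\}$. By Minkowski's inequality and Lemma~\ref{lem:conc},
\[
m\|\Gamma\|_2\le C\int_0^{\sqrt\omega}\sqrt{\omega+h}\,dh+C\int_{\sqrt\omega}^\infty\frac{(\omega+h)^3}{h^5}\,dh\le C\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\E\lambda=0$, Lemma~\ref{lem:gap} gives $e_i=-\E(\partial\Gamma/\partial\theta_i)$. Almost surely, the differences $\floor{\mu P_i}-s_i^m(\mathbf P)$ are all non-negative or all non-positive, and their sum is $\lambda$. Hence $\sum_i|e_i|\le2\E|\lambda|\le C\sqrt\omega$, by Lemma~\ref{lem:conc}.

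Under \textbf{C1}--\textbf{C3}, we may integrate by parts to obtain $e_i=-\E(\Gamma\rho_i)$. This is justified by a smooth cutoff and dominated convergence, since $\Gamma$ is Lipschitz and both $\Gamma$ and $\rho_i$ are square integrable. Choosing $\varepsilon_i$ opposite in sign to $e_i$, we arrive at
\[
\sum_i|e_i|=\E\Big(\Gamma\sum_i\varepsilon_i\rho_i\Big)\le\sqrt J\,\|\Gamma\|_2\le C\sqrt J\,\omega/m.\qedhere
\]
\end{proof}

By H\"older's inequality, \textbf{C1} always holds with $\kappa=n$. For Dirichlet distributions, $\kappa$ does not grow with $n$. We include the short proof for completeness.

\begin{lemma}\label{lem:BL}
Every Dirichlet distribution satisfies \textup{\textbf{C1}} with $\kappa=2$.
\end{lemma}

\begin{proof}
The distribution $\mathrm{Dirichlet}(a\mathbf p)$ is stationary for the Wright--Fisher diffusion on the simplex, whose generator is
\[
\mathcal L:=\sum_{i<j}x_ix_j(\partial_i-\partial_j)^2+a\sum_i(p_i-x_i)\partial_i,\qquad\partial_i:=\partial/\partial x_i.
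\]
We have $\mathcal Le^F=e^F(\mathcal LF+Q(F))$, where $Q(F):=\sum_{i<j}x_ix_j(\partial_iF-\partial_jF)^2$. Let $g_j$ be a polynomial in $x_j$ that is positive on $[0,1]$. On polynomials in $x_j$, the operator $\mathcal L$ is triangular with eigenvalues $-l(l-1+a)$, $l\in\N$. So $e^{\tau\mathcal L}g_j$ is a positive polynomial in $x_j$ that tends to $\E g_j(P_j)$ as $\tau\to\infty$. Put $F_j:=\log e^{\tau\mathcal L}g_j$ and $F:=\frac12\sum_jF_j$. Using $\E\,\mathcal Le^F=0$, we obtain
\[
\frac d{d\tau}\E e^F=\E\Big[e^F\Big(\frac12\sum_jQ(F_j)-Q(F)\Big)\Big]\ge0,
\]
because $(F_i'-F_j')^2\le2(F_i')^2+2(F_j')^2$. Comparing $\tau=0$ with $\tau\to\infty$ gives $\E\prod_jg_j(P_j)^{1/2}\le\prod_j(\E g_j(P_j))^{1/2}$. It remains to approximate $f_j^2$ by positive polynomials, boundedly and almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dirichlet}]
By Lemma~\ref{lem:BL}, \textbf{C1} holds with $\kappa=2$. For all signs $\varepsilon_i$,
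\[
\Var\Big(\sum_i\varepsilon_iP_i\Big)=\frac{1-(\sum_i\varepsilon_ip_i)^2}{a+1}\le\frac1a .
\]
Thus $\sum_i|\Cov(P_i,\lambda)|\le\|\lambda\|_2/\sqrt a\le C\sqrt{\omega/a}$, and it remains to show that $\sum_i|e_i|\le C\sqrt a\,\omega/m$. If $a\omega>m^2/72$, this follows from the first bound in Theorem~\ref{thm:general}. Assume therefore that $a\omega\le m^2/72$.

The density of $\boldsymbol\theta$ is proportional to $\prod_jP_j^{ap_j}$. So $\rho_i=a(P_i-p_i)$, and \textbf{C2} holds with $J=a$.

For \textbf{C3}, let a largest party be the exceptional one. Any other party has $p_j\le1/2$, and the density of $\log P_j$ at $\log x$ is $p_j$ times the $\mathrm{Beta}(ap_j+1,a-ap_j)$ density at $x$. Since $a\ge2$, this beta density is log-concave, with variance
\[
\frac{(ap_j+1)(a-ap_j)}{(a+1)^2(a+2)}\ge\frac{ap_j+1}{9a^2}.
\]
A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{LV07}. Hence the density of $\log P_j$ is unimodal and at most $3ap_j/\sqrt{ap_j+1}$. This does not exceed $mp_j/2$ if $a\le m/6$ or if $p_j\ge\eta:=36a/m^2$.

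If $a\le m/6$, all parties qualify. Otherwise $\eta>1/\mu$, so every party with $p_j<\eta$ satisfies $p_j\le\eta\min\{\mu p_j,1\}$. Together, such parties have a vote share of at most $\eta\omega\le1/2$. In both cases \textbf{C3} holds, and the second bound in Theorem~\ref{thm:general} completes the proof.
\end{proof}

\begin{remark}[Recovering the pot and ladle formula]
In the Dirichlet model, suppose that all parties are relevant and that $ap_j\ge1$ for every $j$. Let $\beta_j:=1/2-\E\{\mu P_j\}$. Then $\mu=m+n/2-\sum_j\beta_j$, so
\[
G_i(\mu)-\sigma_i^m(\mathbf p)=\beta_i-p_i\sum_j\beta_j,\qquad|\beta_j|\le\frac1{8m}\sqrt{\frac{a+1}{p_j(1-p_j)}}.
\]
The bound follows by integrating over the superlevel sets of the log-concave density of $P_j$, since the integral of $\{\mu x\}-1/2$ over any interval is at most $1/(8\mu)$ in absolute value.
\end{remark}

\begin{remark}[The shape of the natural threshold]
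If $\mu\to\infty$, $a/\mu\to b\in(0,\infty)$, and $\mu p_i\to x\in(0,\infty)$, then $\mu P_i$ converges in distribution to a gamma variable $T$ with shape $bx$ and rate $b$. Its variance stays bounded, so $G_i(\mu)\to\sum_{l\ge1}\Pr(T\ge l)$. In the Dirichlet model, this curve takes the place of $(x-1/2)_+$ for parties near the threshold.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Barthe et al.(2011)]{BCLM11} F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.} 2011, 2177--2216.
\bibitem[Boratyn et al.(2018)]{BSS} D. Boratyn, W. S{\l}omczy\'nski, D. Stolicki. Seat allocation and seat bias under the Jefferson--D'Hondt method. arXiv:1805.08291, revised version.
\bibitem[Boratyn and Stolicki(2026)]{BS26} D. Boratyn, D. Stolicki. Effect of electoral seat bias on political polarization: a computational perspective. arXiv:2602.08160.
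\bibitem[Carlen et al.(2004)]{CLL04} E. Carlen, E. Lieb, M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.} 14, 487--520.
\bibitem[Elezovi\'c(2026)]{Elezovic26} N. Elezovi\'c. Multinomial probabilities near the mode: integer modes and the complete local expansion. arXiv:2609.20229.
\bibitem[Flis et al.(2020)]{Flis20} J. Flis, W. S{\l}omczy\'nski, D. Stolicki. Pot and ladle: a formula for estimating the distribution of seats under the Jefferson--D'Hondt method. \emph{Public Choice} 182, 201--227.
\bibitem[Gaffke and Pukelsheim(2008)]{GP08} N. Gaffke, F. Pukelsheim. Divisor methods for proportional representation systems: an optimization approach to vector and matrix apportionment problems. \emph{Math. Social Sci.} 56, 166--184.
\bibitem[Gudgin and Taylor(1979)]{GT79} G. Gudgin, P. Taylor. \emph{Seats, Votes, and the Spatial Organisation of Elections}. Pion.
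\bibitem[Hofbauer and Sandholm(2002)]{HS02} J. Hofbauer, W. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2265--2294.
\bibitem[Janson(2014)]{Janson14} S. Janson. Asymptotic bias of some election methods. \emph{Ann. Oper. Res.} 215, 89--136.
\bibitem[Kendall and Stuart(1950)]{KS50} M. Kendall, A. Stuart. The law of the cubic proportion in election results. \emph{Brit. J. Sociol.} 1, 183--196.
\bibitem[King(1990)]{King90} G. King. Electoral responsiveness and partisan bias in multiparty democracies. \emph{Legis. Stud. Q.} 15, 159--181.
\bibitem[Lov\'asz and Vempala(2007)]{LV07} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem[McFadden(1974)]{McFadden74} D. McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, Academic Press, 105--142.
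\bibitem[Pukelsheim(2017)]{Pukelsheim17} F. Pukelsheim. \emph{Proportional Representation: Apportionment Methods and Their Applications}, 2nd ed. Springer.
\bibitem[Ros\'en(1997)]{Rosen97} B. Ros\'en. Asymptotic theory for order sampling. \emph{J. Statist. Plann. Inference} 62, 135--158.
\bibitem[Schuster et al.(2003)]{Schuster03} K. Schuster, F. Pukelsheim, M. Drton, N. Draper. Seat biases of apportionment methods for proportional representation. \emph{Electoral Studies} 22, 651--676.
\bibitem[Schwingenschl\"ogl and Drton(2004)]{SD04} U. Schwingenschl\"ogl, M. Drton. Seat allocation distributions and seat biases of stationary apportionment methods for proportional representation. \emph{Metrika} 60, 191--202.
\bibitem[Smolyak(1963)]{Smolyak63} S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4, 240--243.
\bibitem[Taagepera(1986)]{Taagepera86} R. Taagepera. Reformulating the cube law for proportional representation elections. \emph{Amer. Polit. Sci. Rev.} 80, 489--504.
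\bibitem[Taagepera(2002)]{Taagepera02} R. Taagepera. Nationwide threshold of representation. \emph{Electoral Studies} 21, 383--401.
\bibitem[Theil(1969)]{Theil69} H. Theil. The desired political entropy. \emph{Amer. Polit. Sci. Rev.} 63, 521--525.
\end{thebibliography}

\end{document}
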